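# MINIMAX GAINS FROM AN AUXILIARY VARIATE AND ADDITIONAL DATA WHEN ONLY THE JOINT DENSITY IS SMOOTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X,Y)\in\mathbb R\times\mathbb R^d$ have a Hölder joint density of known order, with no separate smoothness assumption on the density $f$ of $Y$. For each sufficiently regular density $\psi$ of $X$, we find the order of the minimax mean squared error for $f$ at a point, with and without observations on $X$. The auxiliary variate can improve the rate by a power of the sample size. When $\psi$ is unknown, subject to a Lipschitz condition and an integral bound, we find the minimax rate for every number of additional observations on $X$. These can improve the rate further, although they are unnecessary for unimodal $\psi$. For regular $\psi$ we also find the minimax rate for a conditional density with additional data on the conditioning variable.

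## INTRODUCTION

Ahmad and Singh (1985) considered three kinds of side information in density estimation. These were an auxiliary variate $X$ observed along with $Y$, knowledge of its density $\psi$ or a large additional sample from it, and, for a conditional density, additional data on the conditioning variable. Their estimators alter the bias or the variance of the usual kernel estimators, but converge at the usual rates. We ask how much any estimator can gain from the same information.

Later corrections of kernel estimators also reduce the variance without changing the rate (Chen (1997), Oryshchenko and Smith (2019), Cannings and Fan (2022)). Faster rates are known under structural links, such as $Y$ being a smooth function of $X$ (Felber, Kohler and Krzyżak (2015)). If independence is allowed and $f$ ranges over a Hölder ball, then the classical lower bound (Stone (1980)) excludes any gain in rate.

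Smoothness of $f$, which Ahmad and Singh assume, does not follow from smoothness of the joint density $\beta$. Even continuity can be lost in passing to a marginal (Clarke (1975)). We assume only that $\beta$ is $s$-Hölder, and show that each of the three kinds of information can then improve the minimax rate. The reason is that the roughness of $f$ is carried by the rare values of $X$. The auxiliary variate identifies the observations which need a small bandwidth.

In Section 1 we estimate $f$ at a point. To illustrate, take $d=1$, $s=2$, and suppose that $\psi^{1/3}$ has two bounded continuous derivatives. Uniformly consistent estimation is possible if and only if $\int\psi^{2/3}<\infty$. The mean squared error (MSE) $n^{-4/5}$ is attainable from $n$ pairs if and only if $\int\psi^{4/9}<\infty$. From the $Y$'s alone it is attainable if and only if $\{\psi>0\}$ has finite measure.

Next let $\psi$ be unknown, with sufficiently large fixed bounds on $\int\psi^{4/9}$ and on the Lipschitz constant of $\psi^{1/3}$. The minimax MSE then has the following orders.

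| Data | Minimax MSE |
|---|---|
| $n$ values of $Y$ | $n^{-4/7}$ |
| $n$ pairs | $n^{-2/3}$ |
| $n$ pairs and $N-n$ further values of $X$ | $n^{-4/5}+(nN^{1/6})^{-4/7}$ |

In Section 2 we estimate a conditional density. When smoothness is imposed on the conditional density itself, the optimal rates do not require knowledge of the marginal (Efromovich (2007); up to logarithms, Bilodeau, Foster and Roy (2023)). Under smoothness of $\beta$ the answer differs. For $d=1$, $s=2$ and a regular response density with tail index $p>1/2$, additional data can improve the rate exactly when $p<1$.

Several of our tools have precedents. The effect of tails on global rates of density estimation was studied by Juditsky and Lambert-Lacroix (2004) and Goldenshluger and Lepski (2014). Truncated integrals of fractional powers, with bandwidths depending on the density, appear in the testing results of Balakrishnan and Wasserman (2019). For known $\psi$ our class is convex, and Theorem 1.1 amounts to evaluating the modulus of continuity of Donoho and Liu (1991). For unknown $\psi$ the lower bound uses mixtures. It combines a collision argument, familiar from the testing of symmetric properties (Valiant (2011)), with the blanket decomposition of Balle, Bell, Gascón and Nissim (2019).

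## 1. MINIMAX ESTIMATION OF A DENSITY WITH AN AUXILIARY VARIATE

Fix $s>0$ and $L>0$, and put $\ell=\lceil s\rceil$. Let $\|F\|_s$ be the maximum of the supremum norms of the partial derivatives of $F$ of orders $0,\dots,\ell-1$ and the Hölder constants, with exponent $s-\ell+1$, of those of order $\ell-1$. Let $\mathcal B(\psi)$ consist of the densities $\beta$ on $\mathbb R\times\mathbb R^d$ with $X$-marginal $\psi$ and $\|\beta\|_s\le L$. By translation it suffices to estimate $f(0)=\int\beta(x,0)\,dx$. Write
$$\kappa=\frac{s}{s+d},\qquad b=\psi^{1/(s+d)},\qquad\text{so that }b^s=\psi^\kappa .$$
Except in Remark 1.2, we assume
$$\int\psi^\kappa<\infty. \tag{1.1}$$

We call $\psi$ *regular* if $b$ has $\ell$ bounded continuous derivatives. The normal, logistic and Student densities are regular. A Lipschitz $b$ is bounded, since $\int b^{s+d}=1$. The constants $c,C$, and those implied by $\asymp$, never depend on sample sizes.

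Our lower bounds use Le Cam's inequality (Tsybakov (2009), Chapter 2). Suppose two priors give the target constant values which differ by $\Delta$, and the resulting laws of the data are within total variation distance $1/2$. Then every estimator has maximum MSE at least $\Delta^2/16$. For product laws, the distance condition holds if the $\chi^2$ divergences of the factors sum to at most $1/2$.

Fix a bounded, compactly supported kernel $K$ on $\mathbb R^d$ with integral one and vanishing moments of orders $1,\dots,\ell-1$. Put $K_t(y)=t^{-d}K(y/t)$ and $K_\infty=0$.

**1.1 LEMMA**

*For $\beta\in\mathcal B(\psi)$, almost every $x$, and $0<t\le\infty$,*
$$\sup_y\beta(x,y)\le Cb(x)^s,\qquad \int K_t^2(y)\beta(x,y)\,dy\le Cb(x)^st^{-d},$$
$$\Big|\int K_t(y)\beta(x,y)\,dy-\beta(x,0)\Big|\le C\min\{t,b(x)\}^s ,$$
*where $C$ depends only on $s,d,L$.*

PROOF. If $b(x)=0$, then $\beta(x,\cdot)=0$. Otherwise, Taylor's formula shows that smoothing $\beta(x,\cdot)$ with $K_t$ changes it by at most $Ct^s$. Hence $\beta(x,y)\le Ct^{-d}\psi(x)+Ct^s$. Taking $t=b(x)$ gives the first bound, which implies the second. The third follows from the Taylor bound if $t\le b(x)$, and from the first bound otherwise. ∎

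By (1.1) and dominated convergence, $f$ is bounded and continuous.

### 1.1 WHEN $\psi$ IS KNOWN

We observe $n$ independent pairs $(X_i,Y_i)$ and $m$ further independent values $Y'_j$ of $Y$, where $n+m\ge1$. The case $n=0$ is estimation without the auxiliary variate, and $m=0$ is the design of Ahmad and Singh. The general case is needed in Section 2.

Let $\varepsilon=\varepsilon(n,m)$ be the positive root of
$$\varepsilon=\int\min\Big\{\psi^\kappa,\ \Big(\frac{\psi^\kappa}{n\varepsilon}\Big)^{\kappa},\ (m\varepsilon^2)^{-s/d}\Big\}\,dx, \tag{1.2}$$
where an entry with zero sample size is omitted. The root exists and is unique, because the right side is positive, bounded, continuous and nonincreasing in $\varepsilon$. Put
$$t(x)=\Big(\frac{b(x)^s}{n\varepsilon}\Big)^{1/(s+d)},\qquad h=(m\varepsilon^2)^{-1/d},\qquad A=\{t<\min(b,h)\},$$
with $t=\infty$ if $n=0$ and $h=\infty$ if $m=0$. Then $\varepsilon=\int\min(b,t,h)^s$. Define, omitting empty sums,
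$$\hat f=\frac1m\sum_{j=1}^mK_h(Y'_j)+\frac1n\sum_{i=1}^n1_A(X_i)\{K_{t(X_i)}(Y_i)-K_h(Y_i)\}. \tag{1.3}$$

For the lower bound we need a smooth version of $\min(b,t,h)$.

**1.2 LEMMA**

*Let $\psi$ be regular, $\lambda,h\in(0,\infty]$, and $\varphi\in C_c^\infty(\mathbb R^d)$. On $\{b>0\}$ put*
$$H=\Big(\frac2b+\frac1{\lambda b^\kappa}+\frac1h\Big)^{-1},\qquad F(x,y)=H(x)^s\varphi(y/H(x)),$$
*and let both vanish elsewhere. Then $\|F\|_s\le C$, uniformly in $\lambda$ and $h$.*

PROOF. Consider positive functions $u$ on $\{b>0\}$ satisfying $|u^{(j)}|\le Cub^{-j}$ for $j\le\ell$. Constants have this property, and so does $b$. It is preserved by positive multiples, sums and fixed real powers, with constants independent of the multipliers. Thus $H$ has it. Since $H\le b$, we obtain $|H^{(j)}|\le CH^{1-j}$.

In particular $H$ is bounded and Lipschitz on $\mathbb R$. By the chain rule, the partial derivatives of $F$ of order $j\le\ell$ are bounded by $CH^{s-j}$ where $b>0$. Consequently $F$ is $\ell-1$ times continuously differentiable, with derivatives vanishing where $b=0$.

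Let $G$ be a derivative of order $\ell-1$, and let $z=(x,y)$, $z'=(x',y')$. If $|z-z'|\le cH(x)$ with $c$ small, the mean value theorem gives
$$|G(z)-G(z')|\le CH(x)^{s-\ell}|z-z'|\le C|z-z'|^{s-\ell+1}.$$
Otherwise $H(x)$ and $H(x')$ are both at most $C|z-z'|$, and the same conclusion follows from $|G|\le CH^{s-\ell+1}$. ∎

**1.1 THEOREM (MINIMAX RATE FOR A GIVEN $\psi$)**

*Under (1.1), the estimator (1.3) has MSE at most $C\varepsilon(n,m)^2$ on $\mathcal B(\psi)$. If $\psi$ is also regular, then*
$$\inf_{\tilde f}\ \sup_{\beta\in\mathcal B(\psi)}E\{\tilde f-f(0)\}^2\asymp\varepsilon(n,m)^2 .$$
*The constants depend only on $s,d,L$ and $\psi$.*

PROOF. In expectation, (1.3) smooths with bandwidth $t$ on $A$ and $h$ off $A$. By Lemma 1.1 its absolute bias is at most $C\int\min(b,t,h)^s=C\varepsilon$. Since $t<h$ and $b^s=n\varepsilon t^{s+d}$ on $A$, its variance is at most
$$\frac{C}{mh^d}\int b^s+\frac Cn\int_Ab^st^{-d}\le C\varepsilon^2+C\varepsilon\int_At^s\le C\varepsilon^2 .$$

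For the lower bound, take a density $q\in C_c^\infty(\mathbb R^d)$ which is positive on the closed unit ball, and put
$$\beta_0(x,y)=b(x)^sq(y/b(x)). \tag{1.4}$$
Its $X$-marginal is $\psi$, and its norm is finite by Lemma 1.2 with $\lambda=h=\infty$. Replacing $q$ by $u^{-d}q(\cdot/u)$, with $u\ge1$, multiplies the norm by at most $u^{-d}$. We may therefore assume $\|\beta_0\|_s\le L/2$.

Let $H=(2/b+1/t+1/h)^{-1}$, which lies between $\frac14\min(b,t,h)$ and $\min(b/2,t,h)$. Take a smooth $\varphi$ supported in the unit ball with $\int\varphi=0$ and $\varphi(0)=1$. Put
$$\beta_1=\beta_0+c_1H^s\varphi(y/H). \tag{1.5}$$
Where the perturbation is nonzero, $\beta_0\ge cb^s\ge cH^s$. By Lemma 1.2, $\beta_1\in\mathcal B(\psi)$ for small $c_1$. The $Y$-marginals satisfy
$$f_1(0)-f_0(0)=c_1\int H^s\ge c_14^{-s}\varepsilon .$$
If $n\ge1$, then $H^{s+d}\le b^s/(n\varepsilon)$, so
$$\chi^2(\beta_1,\beta_0)\le Cc_1^2\int H^{2s+d}b^{-s}\le\frac{Cc_1^2}{n\varepsilon}\int H^s\le\frac{Cc_1^2}n .$$

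Let $B=\sup b$. The difference $f_1-f_0$ is bounded by $Cc_1\varepsilon$ and is supported in $|y|\le\min(h,B/2)$. On that set $f_0\ge c\int_{\{b\ge B/2\}}b^s>0$. Hence, if $m\ge1$,
$$\chi^2(f_1,f_0)\le Cc_1^2\varepsilon^2h^d=Cc_1^2/m .$$
Le Cam's inequality applies when $c_1$ is small. ∎

**1.1 COROLLARY**

*Let $\psi$ be regular and satisfy (1.1). The minimax MSE from $n$ values of $Y$ has order $n^{-2s/(2s+d)}$ if and only if $\{\psi>0\}$ has finite measure. That from $n$ pairs has this order if and only if $\int\psi^{\kappa^2}<\infty$. When the respective condition fails, the ratio of the minimax MSE to $n^{-2s/(2s+d)}$ tends to infinity.*

PROOF. In both cases $\varepsilon\to0$, by dominated convergence in (1.2). This forces $h\to0$ in the first case and $n\varepsilon\to\infty$ in the second. Rearranging (1.2) and using monotone convergence,
$$\{n^{s/(2s+d)}\varepsilon(0,n)\}^{(2s+d)/d}=\int\min(b/h,1)^s\longrightarrow|\{\psi>0\}|,$$
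$$\{n^{s/(2s+d)}\varepsilon(n,0)\}^{1+\kappa}=\int\min\{(n\varepsilon\psi)^\kappa,\psi^{\kappa^2}\}\longrightarrow\int\psi^{\kappa^2}.\qquad∎$$

**1.2 COROLLARY**

*Let $\psi(x)\asymp(1+|x|)^{-p-1}$ with $p>d/s$, and put $r=(sp-d)/(p+1)$. Then $\varepsilon(0,m)\asymp m^{-r/(2r+d)}$. If also $p<p_0=d(2s+d)/s^2$, then*
$$\varepsilon(n,m)\asymp\min\{n^{-r/(r+d)},\,m^{-r/(2r+d)}\}.$$

PROOF. Here $b\asymp(1+|x|)^{-1/(s-r)}$, so $\int\min(b,u)^s\asymp\min(u,1)^r$. This gives the first assertion.

Put $\eta=(n\varepsilon)^{-1/d}$. Then $t=\eta^{1-\kappa}b^\kappa$ lies between $b$ and $\eta$, so $\min(b,t)\ge\min(b,\eta)$. The condition $p<p_0$ means $\kappa s<s-r$. For $\eta\le1$ it gives
$$\int\min(b,t)^s\le\int_{|x|\le\eta^{r-s}}t^s+\int_{|x|>\eta^{r-s}}b^s\le C\eta^r .$$
Thus $\varepsilon\asymp\min(\eta,h,1)^r$, which is the second assertion. ∎

**1.1 REMARK (COMPARISON WITH ESTIMATORS BASED ON $Y$ ALONE)**

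Let $\psi$ be a Student density with $p>p_0$ degrees of freedom. The pairs give MSE $n^{-2s/(2s+d)}$, while the $Y$'s alone give $n^{-2r/(2r+d)}$ with $r<s$. The gain is a power of $n$, however large $p$ is.

For normal $\psi$, we have $\int\min(b/h,1)^s\asymp\{\log(1/h)\}^{1/2}$ as $h\to0$. Discarding $X$ then multiplies the minimax MSE by a factor of order $(\log n)^{d/(2s+d)}$.

**1.2 REMARK (NECESSITY OF (1.1))**

Let $\psi$ be regular with $\int\psi^\kappa=\infty$, and put $H=(2/b+1/h)^{-1}$. With a suitably dilated $q$ and small $c_1$, consider
$$\beta_0=\psi(x)q(y),\qquad\beta_1=\beta_0+c_1\zeta(x)\{H^sq(y/H)-H^{s+d}q(y)\},$$
where $\zeta\in C_c^\infty$ takes values in $[0,1]$ and has its first $\ell$ derivatives bounded by one. The proof of Lemma 1.2 shows that both densities lie in $\mathcal B(\psi)$.

For every $h$ we have $\int H^s=\infty$, so we can arrange $c_1\int\zeta H^s=1$. Then $f_1(0)-f_0(0)\ge q(0)(1-h^d)$, while $\|\beta_1-\beta_0\|_1\le2h^d$. Letting $h\to0$ shows that the minimax MSE exceeds a positive constant for all $n,m$.

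### 1.2 WHEN $\psi$ IS UNKNOWN

We now observe $n\ge1$ pairs and $N-n\ge0$ additional independent values of $X$. For $0<r<s$, let $\mathcal P(r,M)$ be the union of the classes $\mathcal B(\psi)$ for which
$$|b(x)-b(x')|\le M|x-x'|,\qquad\int b^{s-r}\le M. \tag{1.6}$$
On this class $b$ is bounded by a constant $B\ge1$, and (1.1) holds. Put
$$w=\max\{N^{-1/(s+d+1)},n^{-1/(r+d)}\},\qquad v=(w^r/n)^{1/(2r+d)},\qquad\rho=n^{-s/(2s+d)}+v^r .$$
Note that $v\le w\le1$.

Reserve $n_1=\lfloor n/2\rfloor$ pairs, and use the other $\nu=N-n_1$ values of $X$ as a pilot sample. Let $V(x)$ count the pilot values in $[x-w,x+w]$. Define
$$\hat b(x)^{s+d}=w^{s+d}+\frac{V(x)}{2\nu w},\qquad\hat t(x)^d=\frac{\hat b(x)^r}{n\rho^2},\qquad f^*=\frac1{n_1}\sum_{i=1}^{n_1}K_{\hat t(X_i)}(Y_i). \tag{1.7}$$
For $n=1$, set $f^*=0$.

**1.2 THEOREM (MINIMAX RATE WITH ADDITIONAL DATA ON $X$)**

*Let $0<r<s$, and let $M$ exceed a constant depending only on $s,d,r$. For all $N\ge n\ge1$, the minimax MSE for $f(0)$ over $\mathcal P(r,M)$ has order*
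$$n^{-2s/(2s+d)}+n^{-2r/(r+d)}+\big(nN^{r/(s+d+1)}\big)^{-2r/(2r+d)}, \tag{1.8}$$
*and $f^*$ attains it. If $\psi$ is disclosed, the order is given by the first two terms. If only $Y_1,\dots,Y_n$ are observed, it is $n^{-2r/(2r+d)}$.*

PROOF. The expression (1.8) has order $\rho^2$.

*Upper bound.* Assume $n\ge2$ and put $b_w=\max(b,w)$. The count $V(x)$ is binomial with parameters $\nu$ and $\pi=\int_{x-w}^{x+w}\psi$. By (1.6), $\pi\le Cwb_w^{s+d}$, and $\pi\ge cwb^{s+d}$ whenever $b\ge2Mw$. Also $\nu w^{s+d+1}\ge1/2$.

We use the binomial bounds $(EV^j)^{1/j}\le C_j(1+\nu\pi)$ and $E(1+V)^{-1}\le(\nu\pi)^{-1}$. With Jensen's inequality and $\hat b\ge w$, they give
$$E\hat b^{\,j}\le C_jb_w^j\quad(j>0),\qquad E\hat b^{-r}\le Cb_w^{-r}.$$
By Lemma 1.1, the variance of $f^*$ given the pilot sample has expectation at most
$$\frac Cn\int b^sE\hat t^{-d}\le C\rho^2\int b^{s-r}\le C\rho^2 .$$
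By Minkowski's inequality, its conditional bias has $L_2$ norm at most $C\int\min(\bar t,b)^s$, where $\bar t^{\,d}=b_w^r/(n\rho^2)$. It therefore suffices to show
$$\min(\bar t,b)^s\le C\rho\,b^{s-r}. \tag{1.9}$$
If $b\le w$, then $\bar t\le v$ and the left side is at most $v^rb^{s-r}$. For $w\le b\le B$, the ratio $\bar t^{\,s}/b^{s-r}$ is a constant times a power of $b$, so it is largest at an endpoint. At $w$ it is at most $v^s/w^{s-r}\le v^r$. At $B$ it is at most $C(n\rho^2)^{-s/d}\le C\rho$. This proves (1.9).

*Construction for the lower bound.* Let $a(x)$ be proportional to $\exp\{-1/(x(1-x))\}$ on $(0,1)$ and zero elsewhere, with $\int a^{s+d}=1$. Corollary 1.1 for $\psi=a^{s+d}$ gives the first term of (1.8), since additional values from a known $\psi$ carry no information. It remains to prove a lower bound $cv^{2r}$, and we may assume that $n$ is large.

Take densities $q_0,q_1,q_*\in C_c^\infty(\mathbb R^d)$ with $q_0(0)=0<q_1(0)$. Choose $q_*$ positive on a closed ball about the origin which contains the supports of $q_0$ and $q_1$. An *island* of size $u\le1$, position $z$ and shape $q$ is the function
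$$u^s\,a^{s+d}\big((x-z)/u\big)\,q(y/u).$$
It has mass $u^{s+d+1}$. Within it, $X$ and $Y$ are independent and $Y$ has density $u^{-d}q(\cdot/u)$. After a common dilation of the three shapes, every island has norm at most $L/2$.

For $\theta\in\{0,1\}$ and small $c_1$, let $\beta_\theta$ be the sum of:

* $J_1=\lceil w^{r-s-1}\rceil$ *large* islands of size $w$ and shape $q_*$;
* $J_2=\lfloor c_1v^{r-s-1}\rfloor$ *small* islands of size $v$ and shape $q_\theta$;
* one island of size $1$ and shape $q_*$ at position $-2$, multiplied by the constant in $[1/2,1]$ which makes the total mass one.

Give the large and small islands independent uniform positions in $[0,T]$. Their $x$-supports are disjoint with probability tending to one as $T\to\infty$. In that event $\|\beta_\theta\|_s\le L$, the Lipschitz constant of $b$ is at most $\sup|a'|$, and $\int b^{s-r}\le4\int a^{s-r}$. Thus $\beta_\theta\in\mathcal P(r,M)$.

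Conditioning the priors on disjointness changes the laws of the data by $o(1)$ as $T\to\infty$, so we calculate with independent positions. For all positions, $\psi$ does not depend on $\theta$, and the values $f_\theta(0)$ are constants with
$$f_1(0)-f_0(0)=J_2v^{s+1}q_1(0)\ge cc_1v^r. \tag{1.10}$$

*Distance between the mixtures.* Generate each observation by first choosing its island. Put $Q=(w/v)^r$, so that
$$nv^{r+d}=Q,\qquad nw^rv^d=Q^2 .$$
Let $D$ count the pairs drawn from small islands. Then $ED\le c_1Q$.

If $w=n^{-1/(r+d)}$, then $v=w$ and $Q=1$. The two laws agree given $D=0$, so their distance is at most $c_1$. With this choice of $w$, the argument works for every $N$, even if the positions are disclosed. This proves the second term of (1.8), also for disclosed $\psi$.

Now let $w=N^{-1/(s+d+1)}$, so that each large island has mass $1/N$. Call a pair *alone* if none of the other $N-1$ observations comes from its island. The probability that some pair from a small island is not alone is at most
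$$c_1QNv^{s+d+1}=c_1(v/w)^{s+d+1-r}\le c_1. \tag{1.11}$$

Put $p_\theta=v^{-d}q_\theta(\cdot/v)$. By the choice of $q_*$,
$$w^{-d}q_*(\cdot/w)\ge\tau\,(p_0+p_1)/2,\qquad\tau=c(v/w)^d .$$
We may thus generate a pair from a large island as follows. With probability $\tau$ it is *marked*, and a fair coin decides whether its $Y$ comes from $p_0$ or $p_1$. Otherwise its $Y$ comes from the residual density.

Let $S$ count the marked pairs which are alone. Then
$$ES=nJ_1N^{-1}\tau(1-1/N)^{N-1}\ge c_2Q^2,$$
where $c_2$ does not depend on $c_1$. Since $n,J_1\le N$ and $1-2/N\le(1-1/N)^2$,
$$E\{S(S-1)\}=n(n-1)J_1(J_1-1)N^{-2}\tau^2(1-2/N)^{N-2}\le(ES)^2 .$$
Hence $\operatorname{Var}S\le ES$.

Condition on all island choices and marks, whose law is free of $\theta$, and exclude the event in (1.11). Each of the $S+D$ pairs just counted is then the only observation from its island. Replacing its $X$ by the position of that island changes the law by at most $1/T$ in total variation.

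These pairs are independent of the remaining observations, whose law is free of $\theta$. After the replacements their $X$'s are independent and uniform on $[0,T]$. As an unordered collection, they have $W$ values of $Y$ drawn from $p_1$ and $S+D-W$ drawn from $p_0$, where
$$W\sim\operatorname{Bin}(S,\tfrac12)+\theta D .$$
A unit shift changes a binomial law, in total variation, by its largest atom. Here that atom is at most $S^{-1/2}$.

Under each mixture the pairs are exchangeable, so their order carries no information. The distance between the mixtures is therefore at most
$$c_1+E\min(1,D/\sqrt S)+2n/T,$$
with $0/0=0$. If $c_2Q^2\ge32$, Chebyshev's inequality gives $P(S<ES/2)\le1/8$, and the expectation is at most $1/8+c_1(2/c_2)^{1/2}$. Otherwise it is at most $ED\le c_1(32/c_2)^{1/2}$. Take $c_1$ small and then $T$ large. Le Cam's inequality and (1.10) complete the proof of (1.8).

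*The other two experiments.* If $\psi$ is disclosed, we can simulate as many values of $X$ as we wish, so the first two terms are attained.

With $Y$ alone, the kernel estimator with bandwidth $h$ has bias at most $C\int\min(b,h)^s\le CMh^r$ and variance at most $C/(nh^d)$. Take $h=n^{-1/(2r+d)}$. For the matching lower bound, omit the large islands, fix disjoint positions, and take $v=n^{-1/(2r+d)}$. The island of size one keeps $f_0\ge c$ on the support of $f_1-f_0$. Thus $\chi^2(f_1,f_0)\le Cc_1^2v^{2r+d}=Cc_1^2/n$, and (1.10) gives the result. ∎

**1.3 REMARK (SIZE OF THE ADDITIONAL SAMPLE)**

For $r\le sd/(s+d)$, the rate for disclosed $\psi$ is reached exactly when $N$ is at least of order $n^{(s+d+1)/(r+d)}$. The table in the Introduction is the case $s=2$, $d=1$, $r=2/3$, where this size is $n^{12/5}$.

The densities in the last proof have many modes. With one mode, the paired sample is enough.

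**1.3 THEOREM (UNIMODAL $\psi$)**

*There is an estimator based on $n$ pairs, and depending otherwise only on $s$ and $d$, whose MSE on $\mathcal B(\psi)$ is at most $C\varepsilon(n,0)^2$ for every unimodal $\psi$ satisfying (1.1). The constant depends only on $s,d,L$.*

PROOF. Put $\varepsilon=\varepsilon(n,0)$ and $F_e(u)=\min\{u^\kappa,(u^\kappa/(ne))^\kappa\}$. The function $F_e$ is increasing and $F_e(u)/u$ is decreasing. If $F_\varepsilon(u)<u^\kappa$, then $u^\kappa<n\varepsilon u$. Hence, for every interval $I$,
$$\int_I\psi^\kappa\le\varepsilon\Big(1+n\int_I\psi\Big). \tag{1.12}$$
For bounded $n$ the estimator zero therefore suffices. Equation (1.2) also gives $\varepsilon(n',0)\le(n/n')\varepsilon(n,0)$ for $n'\le n$. By splitting the sample, we may thus assume that we have $n\ge511$ pairs and an independent pilot sample of $n$ values of $X$.

The pilot values cut the line into $n+1$ gaps. Choose $J$ with $256\cdot2^J\le n+1<512\cdot2^J$. Starting from each end, form consecutive cells of $64,128,\dots,64\cdot2^{J-1}$ gaps. The remaining gaps form a middle cell. Let cell $I_j$ contain $k_j$ gaps and have probability $\pi_j$, and put $\hat\pi_j=k_j/(n+1)$. Adjacent values of $k_j$ differ by a factor of at most 16.

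Let $R=\max_j\max(\pi_j/\hat\pi_j,\hat\pi_j/\pi_j)$. The vector $(\pi_j)$ has the law of $(G_j/G)$, where the $G_j$ are independent gamma variables with shapes $k_j$ and $G=\sum G_j$. For a gamma variable $\Gamma$ with shape $k\ge64$, the variable $Z=\max(\Gamma/k,k/\Gamma)$ satisfies $EZ^{32}\le C$ and $P(Z>2)\le4/k$. Taking the maximum over the $G_j$ and $G$, the Cauchy–Schwarz inequality gives
$$ER^8\le E\max Z^{16}\le2^{16}+C\sum_jk_j^{-1/2}\le C .$$

Let $\hat\psi=\hat\pi_j/|I_j|$ on the bounded cells, and $\hat\psi=0$ on the two unbounded cells. Use (1.2) and (1.3) with $m=0$ and with $\hat\psi$ in place of $\psi$. Call the resulting root $\hat\varepsilon$.

On a bounded cell, Jensen's inequality gives $\int_{I_j}\psi^\kappa\le R\int_{I_j}\hat\psi^\kappa$, and the bandwidth is constant. Given the pilot sample, the calculation in Theorem 1.1 therefore bounds the bias from these cells by $CR\hat\varepsilon$ and the variance by $CR\hat\varepsilon^2$. By (1.12), the unbounded cells add at most $CR\varepsilon$ to the bias.

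It remains to bound $\hat\varepsilon$. By unimodality, each bounded cell $I_j$ has a neighbour $I_{j'}$ on which $\psi\le\bar\psi_j=\pi_j/|I_j|$ almost everywhere. Therefore
$$\int_{I_j}F_\varepsilon(\hat\psi)\le R\pi_j\frac{F_\varepsilon(\bar\psi_j)}{\bar\psi_j}\le R\frac{\pi_j}{\pi_{j'}}\int_{I_{j'}}F_\varepsilon(\psi)\le16R^3\int_{I_{j'}}F_\varepsilon(\psi).$$
Each cell is used as a neighbour at most twice, so $\int F_\varepsilon(\hat\psi)\le32R^3\varepsilon$. Since $F_e$ is nonincreasing in $e$, it follows that $\hat\varepsilon\le32R^3\varepsilon$. The conditional MSE is at most $CR^8\varepsilon^2$, and taking expectations finishes the proof. ∎

## 2. MINIMAX ESTIMATION OF A CONDITIONAL DENSITY

To keep the notation of Section 1, we condition on $Y$ and regard $X$ as the response; Ahmad and Singh use the opposite lettering. Fix $x_0$ with $\psi(x_0)>0$. We estimate
$$g=g(x_0\mid0)=\beta(x_0,0)/f(0)$$
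from $n\ge1$ pairs and $m\ge0$ additional values of $Y$, over the class
$$\mathcal B_\gamma(\psi)=\{\beta\in\mathcal B(\psi):f(0)\ge\gamma\}.$$

Let $\hat\beta$ be the kernel estimator of $\beta(x_0,0)$ with bandwidth $n^{-1/(2s+d+1)}$ and a kernel on $\mathbb R^{d+1}$ having the properties of $K$. With $\hat f$ from (1.3), put
$$\hat g=\hat\beta/\max(\hat f,\gamma).$$
This is a ratio of the kind used by Rosenblatt (1969) and by Ahmad and Singh. Its denominator, unlike theirs, uses the responses.

### 2.1 THE MINIMAX RATE AND THE VALUE OF ADDITIONAL DATA

**2.1 THEOREM**

*Let $\psi$ be regular and satisfy (1.1), and let $\gamma>0$ be sufficiently small, depending on $s,d,L,\psi$. For all $n\ge1$ and $m\ge0$,*
$$\inf_{\tilde g}\ \sup_{\beta\in\mathcal B_\gamma(\psi)}E(\tilde g-g)^2\asymp n^{-2s/(2s+d+1)}+\varepsilon(n,m)^2,$$
*and $\hat g$ attains this order. If $f$ is disclosed, the order is $n^{-2s/(2s+d+1)}$.*

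PROOF. At bandwidth $\delta$, the estimator $\hat\beta$ has bias $O(\delta^s)$ and variance $O(1/(n\delta^{d+1}))$. Also
$$|\hat g-g|\le\gamma^{-1}|\hat\beta-\beta(x_0,0)|+L\gamma^{-2}|\hat f-f(0)| .$$
Theorem 1.1 gives the upper bound. For disclosed $f$, use $\hat\beta/f(0)$.

For the lower bounds, take $\beta_0$ from (1.4) and $\gamma\le f_0(0)$. Let $\varphi$ be as in (1.5), and let $\varphi_1$ be a function of the same kind on $\mathbb R$. With $\delta=\delta_0n^{-1/(2s+d+1)}$, add to $\beta_0$ the function
$$c_1\delta^s\varphi_1\big((x-x_0)/\delta\big)\varphi(y/\delta).$$
For small $\delta_0$, the density $\beta_0$ is bounded below on its support. For small $c_1$, the sum lies in $\mathcal B_\gamma(\psi)$ and has the same two marginals as $\beta_0$. Its $\chi^2$ divergence from $\beta_0$ is at most $Cc_1^2/n$, and $g$ changes by $c_1\delta^s/f_0(0)$. This proves the first term, even for disclosed $f$.

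For the second term, choose an interval $I$ centred at $x_0$ on which $\sup b\le2\inf b$. Then $\sup_IH\le2\inf_IH$. Let $\zeta$ be a fixed smooth function with values in $[0,1]$, equal to zero at $x_0$ and to one outside the middle half of $I$. We have
$$\int\zeta H^s\ge(1+2^s)^{-1}\int H^s\ge c\varepsilon .$$
Multiply the perturbation in (1.5) by $\zeta(x)$. For small $c_1$, membership in the class and both $\chi^2$ bounds persist. Now $\beta(x_0,0)$ is unchanged and positive, while $f(0)$ increases by at least $c\varepsilon$ and stays bounded. Thus $g$ changes by at least $c\varepsilon$, and Le Cam's inequality applies. ∎

**2.1 COROLLARY**

*In Theorem 2.1, let $\psi(x)\asymp(1+|x|)^{-p-1}$ with $p>d/s$. Put*
$$r=\frac{sp-d}{p+1},\qquad p_*=\frac{d(2s+d+1)}{s(s+1)} .$$
*If $p\ge p_*$, the minimax MSE has order $n^{-2s/(2s+d+1)}$ for every $m$. If $p<p_*$, it has order*
$$n^{-2s/(2s+d+1)}+\min\{n^{-2r/(r+d)},\,m^{-2r/(2r+d)}\}.$$
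*Thus additional data can improve the rate if and only if $p<p_*$.*

PROOF. We have $d/s<p_*<p_0$. The exponent $r/(r+d)=(s-d/p)/(s+d)$ increases with $p$ and equals $s/(2s+d+1)$ at $p_*$. For $p\le p_*$, apply Corollary 1.2. For $p>p_*$, use $\psi\le C(1+|x|)^{-p_*-1}$ and the upper estimate in that corollary, which requires only an upper bound on $\psi$. ∎

**2.1 REMARK**

When $p<p_*$, the additional sample leaves the rate unchanged until its size exceeds the order $n^{(2r+d)/(r+d)}$. For example, take $s=2$, $d=1$ and $p=2/3$. The minimax MSE has order $n^{-1/3}$ for $m\le n^{7/6}$, order $m^{-2/7}$ for $n^{7/6}\le m\le n^{7/3}$, and order $n^{-2/3}$ thereafter. With more conditioning variables the effect occurs for lighter tails: $s=2$ and $d=3$ give $p_*=4$.
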